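\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\diff}{\mathop{}\!\text{d}}
\newcommand{\dnorm}{\mathcal{N}}

\title{\bf A Short Analysis of\\ Global Consensus Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global consensus Monte Carlo samples approximately from a posterior whose data are held on several machines.
A regularisation parameter $\lambda$ trades bias against speed of mixing.
For a Gaussian model, Rendell, Johansen, Lee and Whiteley found that $\lambda$ should be of order $N^{-1/3}$ for a chain of length $N$, and gave conditions for posterior consistency and correct coverage.
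We give a simpler proof of these results, with the same constants.
The mean squared jump of the chain determines its transition kernel, so the two Gibbs updates need not be worked out and composed.
A single normal pivot replaces the five cases of the large-sample analysis.
An elementary variance bound, uniform in $\lambda$, shows that the recommended value is asymptotically optimal for the exact mean squared error, where the original argument minimises an approximation to it.
\end{abstract}

\section{Introduction}

When a data set is stored in $b$ blocks on separate machines, each evaluation of the posterior density
\begin{equation}
\label{eq:posterior}
\pi(z) \propto \mu(z) \prod_{j=1}^{b} f_j(z)
\end{equation}
costs a round of communication.
Here $\mu$ is the prior and $f_j$ is the likelihood of block $j$.
\citet{Rendell2021} reduce this cost by giving each machine its own copy of the parameter, tied to a global copy by a kernel of scale $\lambda$, and updating the local and global copies in turn.
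\citet{Vono2019} arrived at essentially the same construction independently.

The main theoretical result of \citet{Rendell2021} concerns the choice of $\lambda$ in a Gaussian model.
It is not displayed as a theorem; it is announced in their Section~2.3 and derived in Section~S2 of their supplement.
For fixed data and $N$ iterations, the mean squared error in estimating the posterior mean is smallest for $\lambda$ of order $N^{-1/3}$, and is then of order $N^{-2/3}$.
As the number $n$ of observations grows, $\lambda/b \to 0$ gives posterior consistency and $n\lambda/b \to 0$ gives correct coverage.
We collect these statements, and the formulae that accompany them, in Theorem~\ref{thm:main}.

Our proof starts from an observation of \citet{Liu1994}: two successive values of the global variable are independent and identically distributed, given the local variables drawn between them.
In the Gaussian model this expresses the autocorrelation through a ratio of two variances, each of which can be read off a density.
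The rest of the proof uses a geometric series and the fact that a Gaussian posterior mean is a weighted average.

Section~\ref{sec:model} describes the sampler, states the theorem and compares our argument with earlier ones.
The whole proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{The instrumental model and its Gibbs sampler}
\label{sec:model}

We write $\dnorm(\cdot\,;m,v)$ for the density of the normal law $\dnorm(m,v)$ with mean $m$ and variance $v$, and $\Phi$ for the standard normal distribution function.
The vector $(x_1,\dots,x_b)$ is abbreviated to $x_{1:b}$.
The relation $a \simeq a'$ means that $a/a' \to 1$ in the limit under discussion.

\subsection{The model}

Given Markov transition densities $K_j^{(\lambda)}$ for $\lambda>0$, the instrumental model has density
\begin{equation}
\label{eq:joint}
\tilde\pi_\lambda(z,x_{1:b}) \propto \mu(z) \prod_{j=1}^{b} K_j^{(\lambda)}(z,x_j) f_j(x_j).
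\end{equation}
Its $Z$-marginal $\pi_\lambda$ has the form \eqref{eq:posterior}, with each $f_j$ replaced by
$f_j^{(\lambda)}(z) \coloneqq \int K_j^{(\lambda)}(z,x) f_j(x) \diff x$.
We study the Gaussian case
\[
\mu(z) = \dnorm(z;\mu_0,\sigma_0^2), \qquad
f_j(z) = \dnorm(\mu_j;z,\sigma_j^2), \qquad
K_j^{(\lambda)}(z,x) = \dnorm(x;z,c_j\lambda),
\]
with all $\sigma_j^2$ and $c_j$ positive.
Variances add under convolution, so $f_j^{(\lambda)}(z) = \dnorm(\mu_j;z,\sigma_j^2+c_j\lambda)$.
Hence $\pi_\lambda = \dnorm(m_\lambda,v_\lambda)$ and $\pi = \dnorm(m_0,v_0)$, where
\begin{equation}
\label{eq:mv}
\frac{1}{v_\lambda} = \frac{1}{\sigma_0^2} + \sum_{j=1}^{b} \frac{1}{\sigma_j^2+c_j\lambda},
\qquad
\frac{m_\lambda}{v_\lambda} = \frac{\mu_0}{\sigma_0^2} + \sum_{j=1}^{b} \frac{\mu_j}{\sigma_j^2+c_j\lambda}.
\end{equation}
The coefficient of $z^2$ in the logarithm of \eqref{eq:joint} shows that the conditional variance $h_\lambda$ of $Z$ given $X_{1:b}$ satisfies
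\begin{equation}
\label{eq:h}
\frac{1}{h_\lambda} = \frac{1}{\sigma_0^2} + \sum_{j=1}^{b} \frac{1}{c_j\lambda}.
\end{equation}
In particular $h_\lambda < v_\lambda$ and $v_0 < v_\lambda$ for all $\lambda>0$.

By the \emph{equal-block model} we mean that $n$ observations with mean $\bar y$, each with likelihood $\dnorm(y;z,\sigma^2)$, are divided into $b$ blocks of size $n/b$, and that every $c_j=1$.
Then $\mu_j$ is the mean of block $j$ and $\sigma_j^2 = b\sigma^2/n$.
With
\[
s \coloneqq \frac{\sigma^2}{n}, \qquad t \coloneqq \frac{\lambda}{b}, \qquad
w_\lambda \coloneqq \frac{s+t}{\sigma_0^2+s+t},
\]
equations \eqref{eq:mv}--\eqref{eq:h} become
\begin{equation}
\label{eq:equal}
m_\lambda = w_\lambda\mu_0 + (1-w_\lambda)\bar y, \quad
v_\lambda = w_\lambda\sigma_0^2 = (1-w_\lambda)(s+t), \quad
h_\lambda = \frac{\sigma_0^2\,t}{\sigma_0^2+t}.
\end{equation}

\subsection{Distributed Gibbs sampling}

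At iteration $i$ the machines draw $X_{1:b}^i$ from $\tilde\pi_\lambda(\cdot \mid Z^{i-1})$, one coordinate each, and then $Z^i$ is drawn from $\tilde\pi_\lambda(\cdot \mid X_{1:b}^i)$.
The $Z$-chain leaves $\pi_\lambda$ invariant, and the posterior mean $m_0$ is estimated by $\bar Z_N \coloneqq N^{-1}\sum_{i=1}^N Z^i$.
As in the original analysis we take $Z^0 \sim \pi_\lambda$.
With $B(\lambda) \coloneqq m_\lambda-m_0$ denoting the bias, we then have
\begin{equation}
\label{eq:mse}
\MSE_N(\lambda) \coloneqq \E\bigl[(\bar Z_N-m_0)^2\bigr] = B(\lambda)^2 + \var \bar Z_N .
\end{equation}

\subsection{The role of the regularisation parameter}

\begin{theorem}
\label{thm:main}
Part (i) holds for the general Gaussian model, and parts (ii)--(iv) for the equal-block model.
\begin{enumerate}
\item[(i)]
The $Z$-chain is the AR(1) process
\[
Z^i-m_\lambda = \alpha(Z^{i-1}-m_\lambda)+\epsilon_i, \qquad \alpha = 1-h_\lambda/v_\lambda,
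\]
with i.i.d.\ innovations $\epsilon_i \sim \dnorm(0,(1+\alpha)h_\lambda)$.
Its autocorrelation at lag $k$ is $\alpha^k$, and $\alpha\to1$ as $\lambda\to0$.
Its asymptotic variance is
\[
V(\lambda) \coloneqq \lim_{N\to\infty} N\var\bar Z_N = v_\lambda\,(2v_\lambda/h_\lambda-1).
\]

\item[(ii)]
The bias and asymptotic variance are
\[
B(\lambda) = \frac{t\sigma_0^2(\mu_0-\bar y)}{(\sigma_0^2+s)(\sigma_0^2+s+t)},
\qquad
V(\lambda) = v_\lambda\left[1+\frac{2s\sigma_0^2}{t(\sigma_0^2+s+t)}\right],
\]
and as $\lambda\to0$,
\[
\frac{B(\lambda)}{\lambda} \to B_\star \coloneqq \frac{\sigma_0^2(\mu_0-\bar y)}{b(\sigma_0^2+s)^2},
\qquad
\lambda V(\lambda) \to V_\star \coloneqq 2bv_0^2 .
\]

\item[(iii)]
Fix $b$ and the data, with $\bar y\ne\mu_0$, and let
\[
\lambda_N^\star \coloneqq \left(\frac{V_\star}{2B_\star^2N}\right)^{1/3}
= \left(\frac{b^3\sigma^4(\sigma^2+n\sigma_0^2)^2}{n^4N(\mu_0-\bar y)^2}\right)^{1/3}.
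\]
As $N\to\infty$, $\inf_{\lambda>0}\MSE_N(\lambda) \simeq 3(B_\star\lambda_N^\star)^2$, which is a constant multiple of $N^{-2/3}$.
A sequence $(\lambda_N)$ satisfies $\MSE_N(\lambda_N) \simeq \inf_{\lambda>0}\MSE_N(\lambda)$ if and only if $\lambda_N\simeq\lambda_N^\star$.
Along such a sequence, $\var\bar Z_N \simeq 2B(\lambda_N)^2$.

\item[(iv)]
Let the data be the first $n$ terms of an i.i.d.\ $\dnorm(z^*,\sigma^2)$ sequence, let $\lambda$ and $b$ be deterministic functions of $n$, and let $n\to\infty$.
Then $\pi_\lambda$ is consistent, meaning that it almost surely converges weakly to the point mass at $z^*$, if and only if $t=\lambda/b\to0$.
In that case $v_\lambda\simeq\sigma^2/n+t$, and for each $q>0$ the credible interval $m_\lambda\pm q\sqrt{v_\lambda}$ contains $z^*$ with probability
\begin{equation}
\label{eq:coverage}
2\Phi\Bigl(q\sqrt{1+nt/\sigma^2}\Bigr)-1+o(1).
\end{equation}
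This tends to the nominal level $2\Phi(q)-1$ if and only if $nt\to0$.
\end{enumerate}
\end{theorem}

The condition $\bar y\ne\mu_0$ in (iii) is implicit in the original formula for $\lambda_N^\star$, and cannot be dropped.
If $\bar y=\mu_0$ there is no bias, and any fixed $\lambda$ gives a mean squared error of order $N^{-1}$.

\subsection{Related approaches}

\citet{Rendell2021} obtain (i) by calculating the means and variances of all the full conditional distributions and composing the two updates, which gives the slope, intercept and innovation variance as sums over the blocks.
They then expand $V(\lambda)$ as a rational function and extract $V_\star$ from it.
\citet{Vono2022} likewise work from the two conditional distributions in their Gaussian example.
The proof below does not calculate the conditional law of any $X_j$, or the conditional mean of $Z$, and $V_\star$ is visible without any expansion.
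To compare formulae, note that $v_\lambda$ and $h_\lambda$ are the $\delta_\lambda^2$ and $\tilde\delta_\lambda^2$ of \citet{Rendell2021}; their sum for $\alpha$ is $h_\lambda(1/h_\lambda-1/v_\lambda)$, written out term by term.

For (iii), \citet{Rendell2021} minimise $B_\star^2\lambda^2+V_\star/(N\lambda)$.
This approximation comes from letting $N\to\infty$ with $\lambda$ fixed, so using it when $\lambda$ depends on $N$ needs a uniform estimate.
We obtain one from the same calculation that gives the asymptotic variance.
For (iv), they take $\lambda/b=cn^{-\gamma}$ and tabulate three limits in each of five regimes of $\gamma$; we treat arbitrary sequences together.

The tools we use are classical.
The conditional independence argument is that of \citet{Liu1994}, and $1-h_\lambda/v_\lambda$ is the Bayesian fraction of missing information; see \citet{Papaspiliopoulos2007} for its use in hierarchical models.
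That Gaussian Gibbs samplers are autoregressions underlies the theory of \citet{Roberts1997}.
The upper bound in \eqref{eq:uniform} below can also be had by comparing the sample mean with the best linear unbiased estimator, a comparison studied by \citet{Chipman1968} and \citet{Fishman1970}.
We prove what we need of these facts directly.

For log-concave targets, \citet{Vono2022} and \citet{Plassier2021} bound the bias and mixing time of samplers of this kind.
Their results cover many more models, but are upper bounds and so do not identify the minimiser in (iii).
An analogous choice of tolerance in approximate Bayesian computation is analysed by \citet{Barber2015}.

\section{Theoretical analysis of the Gaussian model}
\label{sec:analysis}

The four subsections prove the four parts of Theorem~\ref{thm:main} in order.

\subsection{Identifying the chain from its mean squared jump}

Since $\tilde\pi_\lambda$ is Gaussian, each update returns a fixed affine function of the conditioning variables plus independent Gaussian noise.
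Therefore $Z^i=C+\alpha Z^{i-1}+\epsilon_i$ for \emph{some} constants $C$ and $\alpha$, and some i.i.d.\ centred normal variables $\epsilon_i$ independent of $Z^0$.

The pair $(Z^0,X_{1:b}^1)$ has law $\tilde\pi_\lambda$.
Given $X_{1:b}^1$, the variables $Z^0$ and $Z^1$ are thus independent draws from one distribution, of variance $h_\lambda$.
Evaluating the mean squared jump with and without this conditioning gives
\begin{equation}
\label{eq:jump}
2h_\lambda = \E\bigl[(Z^1-Z^0)^2\bigr] = 2v_\lambda-2\cov(Z^0,Z^1) = 2v_\lambda(1-\alpha).
\end{equation}
So $\alpha=1-h_\lambda/v_\lambda\in(0,1)$, and $\alpha\to1$ as $\lambda\to0$ because $h_\lambda\to0$.
Stationarity forces $C=(1-\alpha)m_\lambda$ and $\var\epsilon_i=(1-\alpha^2)v_\lambda=(1+\alpha)h_\lambda$.
Iterating the recursion gives $\cov(Z^i,Z^k)=v_\lambda\alpha^{|i-k|}$.

It follows that $\var\bar Z_N=v_\lambda S/N^2$, where $S$ is the sum of the entries of the $N\times N$ matrix $(\alpha^{|i-k|})$.
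Put
\[
\kappa \coloneqq \sum_{k\in\mathbb{Z}}\alpha^{|k|} = \frac{1+\alpha}{1-\alpha} = \frac{2v_\lambda}{h_\lambda}-1.
\]
The sum of row $i$ falls short of $\kappa$ by two geometric tails, which total $(\alpha^i+\alpha^{N+1-i})/(1-\alpha)$.
Adding over $i$,
\[
0 \le \kappa N-S = \frac{2\alpha}{1-\alpha}\,(1+\alpha+\dots+\alpha^{N-1}) \le \kappa\,\frac{S}{N},
\]
because the bracket is the sum of the first row, which is the smallest row sum.
Multiplying by $N/(\kappa v_\lambda S)$ shows that, for every $N$ and $\lambda$,
\begin{equation}
\label{eq:uniform}
0 \le \frac{1}{\var\bar Z_N}-\frac{N}{\kappa v_\lambda} \le \frac{1}{v_\lambda} \le \frac{1}{v_0}.
\end{equation}
Dividing by $N$ and letting $N\to\infty$ gives $V(\lambda)=\kappa v_\lambda$, and (i) is proved.

\subsection{Bias and variance with equal blocks}

By \eqref{eq:equal} we have $B(\lambda)=(w_\lambda-w_0)(\mu_0-\bar y)$, and
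\[
w_\lambda-w_0 = \frac{\sigma_0^2}{\sigma_0^2+s}-\frac{\sigma_0^2}{\sigma_0^2+s+t},
\qquad
\frac{v_\lambda}{h_\lambda} = \frac{(s+t)(\sigma_0^2+t)}{t(\sigma_0^2+s+t)} = 1+\frac{s\sigma_0^2}{t(\sigma_0^2+s+t)}.
\]
These give the two formulae in (ii) and the limit $B_\star$.
Since $\lambda/h_\lambda\to b$ as $\lambda\to0$, part (i) gives $\lambda V(\lambda)\to2bv_0^2$.

\subsection{Optimising $\lambda$ for long chains}

Let $(\lambda_N)$ be any sequence with $\MSE_N(\lambda_N)\to0$, so that both terms of \eqref{eq:mse} tend to zero.
As $|B|$ is positive and increasing on $(0,\infty)$, we must have $\lambda_N\to0$.
As $1/\var\bar Z_N\to\infty$, the bound \eqref{eq:uniform} gives $\var\bar Z_N\simeq V(\lambda_N)/N$.
Writing $u_N\coloneqq\lambda_N/\lambda_N^\star$ and using (ii),
\begin{equation}
\label{eq:terms}
B(\lambda_N)^2 \simeq (B_\star\lambda_N^\star)^2\,u_N^2,
\qquad
\var\bar Z_N \simeq \frac{V_\star}{N\lambda_N} = (B_\star\lambda_N^\star)^2\,\frac{2}{u_N}.
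\end{equation}
Since $u^2+2/u=3+(u-1)^2(1+2/u)$, adding these gives
\begin{equation}
\label{eq:profile}
\MSE_N(\lambda_N) \simeq (B_\star\lambda_N^\star)^2\bigl[3+(u_N-1)^2(1+2/u_N)\bigr].
\end{equation}

The first inequality of \eqref{eq:uniform} yields $\MSE_N(\lambda_N^\star)\le B(\lambda_N^\star)^2+V(\lambda_N^\star)/N\to0$.
So \eqref{eq:profile} applies to $(\lambda_N^\star)$, and to any sequence whose mean squared error is within $o(1)$ of the infimum.
Applying it to $(\lambda_N^\star)$ and to a sequence within $1/N$ of the infimum shows that $\inf_\lambda\MSE_N(\lambda)\simeq3(B_\star\lambda_N^\star)^2$.
The square bracket tends to $3$ exactly when $u_N\to1$, and then the ratio of variance to squared bias in \eqref{eq:terms} tends to $2$.
This proves (iii).

\subsection{Consistency and coverage for large data sets}

Normal laws converge weakly to the point mass at $z^*$ exactly when their variances tend to $0$ and their means tend to $z^*$.
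Since $s\to0$, the variance $v_\lambda=w_\lambda\sigma_0^2$ tends to $0$ if and only if $t\to0$.
In that case $w_\lambda\to0$, so \eqref{eq:equal} gives $v_\lambda\simeq s+t$ and, by the strong law of large numbers, $m_\lambda\to z^*$ almost surely.

Now suppose that $t\to0$, and let $r\coloneqq\sqrt{1+t/s}=\sqrt{1+nt/\sigma^2}$.
As $\bar y\sim\dnorm(z^*,s)$, \eqref{eq:equal} gives
\begin{equation}
\label{eq:pivot}
T \coloneqq \frac{m_\lambda-z^*}{\sqrt{v_\lambda}}
\sim \dnorm\left(\sqrt{w_\lambda}\,\frac{\mu_0-z^*}{\sigma_0},\ \frac{1-w_\lambda}{r^2}\right).
\end{equation}
The coverage probability is therefore
\[
\Prob(|T|\le q)=\Phi(ra_+)+\Phi(ra_-)-1,
\qquad
a_\pm\coloneqq\frac{q\pm\E T}{\sqrt{1-w_\lambda}}\to q.
\]
The map $x\mapsto\Phi(e^x)$ has bounded derivative, so $\Phi(ra_\pm)-\Phi(rq)\to0$ however $r$ behaves.
This gives \eqref{eq:coverage}, which tends to $2\Phi(q)-1$ exactly when $r\to1$.
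The proof of Theorem~\ref{thm:main} is complete. \hfill$\square$

\medskip

The table of \citet{Rendell2021} is the special case $t=cn^{-\gamma}$.
The weight $w_\lambda$ then tends to $1$, $c/(\sigma_0^2+c)$ or $0$ according as $\gamma$ is negative, zero or positive, and \eqref{eq:equal} gives the limits of $m_\lambda$ and $v_\lambda$.
For $\gamma>0$ the rates for $v_\lambda$ and $m_\lambda/v_\lambda$ follow from $v_\lambda\simeq\sigma^2/n+cn^{-\gamma}$.
When $nt\to0$ the pivot \eqref{eq:pivot} is asymptotically standard normal, so the interval between any two fixed quantiles of $\pi_\lambda$ has the correct limiting coverage.

\section{Conclusion}
\label{sec:conclusion}

In the Gaussian model, the mixing of global consensus Monte Carlo is governed by the marginal variance $v_\lambda$ and the conditional variance $h_\lambda$ of the global variable.
The chain makes jumps of mean square $2h_\lambda$, of order $\lambda$, and by \eqref{eq:uniform} its effective sample size $v_\lambda/\var\bar Z_N$ is always within one of $Nh_\lambda/(2v_\lambda-h_\lambda)$.
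Balancing this against a bias of order $\lambda$ gives the exponent $1/3$.

With a Gaussian prior and Gaussian kernels, \eqref{eq:jump} gives the lag-one autocorrelation for any likelihood for which $\pi_\lambda$ has finite variance.
The geometric decay at longer lags uses the Gaussian likelihood, and like the original result, Theorem~\ref{thm:main} is confined to that case.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY NOTE}
\end{center}

This note is not used above.
For general models, \citet[Section~2.1]{Rendell2021} remark that $\pi_\lambda\to\pi$ in total variation if each $f_j^{(\lambda)}$ is bounded and tends pointwise to $f_j$ as $\lambda\to0$.
This is true if the bound is uniform in $\lambda$, as it is whenever the $f_j$ are bounded.
Indeed, dominated convergence then gives $\prod_jf_j^{(\lambda)}\to\prod_jf_j$ in $L^1(\mu)$, and it remains only to normalise.

A separate bound for each $\lambda$ is not enough.
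Take $b=1$, $\mu$ uniform on $(0,1)$ and $f_1(x)=x^{-1/2}$.
For $\lambda<1$, let $K_1^{(\lambda)}(z,\cdot)$ be uniform on $(0,\lambda^4)$ if $z\le\lambda$, and uniform on $((1-\lambda)z,z)$ otherwise.
Then $f_1^{(\lambda)}(z)$ equals $2\lambda^{-2}$ for $z\le\lambda$ and $2z^{-1/2}/(1+\sqrt{1-\lambda})$ for $z>\lambda$.
It is bounded and tends pointwise to $f_1$.
However, $\pi_\lambda((0,\lambda])\ge1/(1+2\lambda)\to1$, whereas $\pi((0,\lambda])=\sqrt\lambda\to0$.

\end{document}
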